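# At What Bit Error Rate Does Federated Learning Diverge? Critical Thresholds for Uplink and Downlink Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In digital federated learning (FL), the damage done by a flipped bit is proportional to the range of the transmitted vector, and that range is itself affected by earlier flips. This paper determines the bit error rate (BER) at which this feedback can make training diverge. For $d$ parameters and smooth strongly convex losses with condition number $\kappa$, the critical uplink BER is exactly $\big(1+\frac{\kappa-1}{\kappa+1}\cdot\frac{d}{2\sqrt{d-1}}\big)^{-1}$, capped at $1/2$. The downlink has the same threshold on quadratic losses. On general losses, with fine quantization and large $d$, its threshold lies between 6 and 12 times $\kappa/((\kappa-1)^2d)$. The downlink therefore tolerates only about the square of the uplink BER. These limits hold for every number of clients.

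## I. Introduction

In federated learning (FL), a server and its clients train a model by repeatedly exchanging weights and updates [1]. On a wireless link, some transmitted bits arrive flipped. Removing these errors costs power and decoding effort, so a designer needs to know how high the bit error rate (BER) may be.

Wei and Shen [2] gave sufficient signal-to-noise conditions for FL under additive noise. For bit errors, Qu, Song, Tsui and Mao [3] derived convergence bounds in terms of the ranges of the transmitted vectors. They concluded that the uplink's advantage over the downlink is proportional to the number of clients. Their analysis treats bit errors as unbiased. Their later downlink study [4] accounts for the bias, but assumes that the range of the model stays bounded. Recent coding designs set a BER budget from the current range [5] or assume that gradients lie in a fixed interval [6]. In optimization, Khaled and Richtárik [7] showed that unbiased compression of the iterates is stable when its relative variance is $O(1/\kappa)$. Biased gradients converge under relative error conditions [8], [9], while Top-1 compression can diverge on heterogeneous clients [10].

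The range, however, is produced by the training process. Errors can enlarge it, which enlarges the next errors. We therefore ask at which BER the range stops being bounded. To our knowledge, this threshold has not been determined for either link.

We obtain three results.

1) We find the exact critical uplink BER for every dimension and condition number, without assuming a bounded range. It is of order $d^{-1/2}$ for any number of clients, local steps and quantization bits. We also find the threshold for non-convex losses.

2) We show that the two links have identical thresholds on quadratic losses, while the downlink threshold on general losses is of order $1/d$. Its leading constant is determined within a factor of two, and this factor tends to one as $\kappa\to1$.

3) We show that if clients upload weights in place of updates, every positive BER can cause divergence.

Section II sets up the model, Section III states the thresholds, and Section IV discusses their size and scope. Section V concludes, and the Appendix contains the proofs.

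## II. System Model

### A. Federated Learning

A server and $n$ clients minimize $f=\frac1n\sum_i f_i$ over $\mathbb R^d$, where $d\ge3$. In round $m$, client $i$ starts from $w^i_{m,0}$ and takes $\tau$ stochastic gradient steps with learning rate $\eta$:

$$w^i_{m,t+1}=w^i_{m,t}-\eta\tilde\nabla f_i(w^i_{m,t}),\qquad \Delta w^i_m=w^i_{m,\tau}-w^i_{m,0}.\tag{1}$$

### B. Federated Learning with Bit Errors

We use the min–max format specified in [4], with unbiased rounding. Write

$$\operatorname{range}(x)=\max_jx_j-\min_jx_j,\qquad \operatorname{mid}(x)=\tfrac12(\max_jx_j+\min_jx_j).$$

The sender places $2^N$ equally spaced levels from the smallest to the largest entry of $x$. These two endpoints are delivered reliably. Each entry is rounded without bias to an adjacent level, whose index is sent in $N$-bit natural binary. Every bit flips independently with probability $p<1/2$. The decoded vector is denoted by $x'$.

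As in [3], one link is noisy at a time:

$$\text{uplink:}\quad w^i_{m,0}=w_m,\qquad w_{m+1}=w_m+\tfrac1n\textstyle\sum_i(\Delta w^i_m)',\tag{2}$$

$$\text{downlink:}\quad w^i_{m,0}=w_m',\qquad w_{m+1}=w_m+\tfrac1n\textstyle\sum_i\Delta w^i_m.\tag{3}$$

Errors are drawn afresh in each round. Uplink errors are independent across clients. Downlink errors may be common or independent.

## III. Critical BER: Uplink vs. Downlink

We first describe why each link fails and then give the formal results.

### A. Intuitive Analysis

Bit errors pull every entry toward the middle of the range:

$$\mathbb E x'=T(x):=(1-2p)x+2p\operatorname{mid}(x)\mathbf 1.\tag{4}$$

Suppose an update has one entry equal to 1 and all others near 0. Each small entry is shifted by about $p$, so the bias has length about $p\sqrt d$. It competes with the update when $p\approx d^{-1/2}$. Clients with similar updates have similar biases, and averaging does not remove them.

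The received vector also has a zero-mean error, of root-mean-square length about $\sqrt{pd/3}\operatorname{range}(x)$. On the downlink this error enters the argument of the gradient. An affine gradient keeps it centered. A nonlinear gradient can turn it into a drift that enlarges the range, which becomes significant already at $p\approx1/d$.

### B. Theoretical Analysis

**Assumption 1.** *Each $\nabla f_i$ is $L$-Lipschitz.*

**Assumption 2.** *Given the past, $\mathbb E\tilde\nabla f_i(w)=\nabla f_i(w)$ and $\mathbb E\|\tilde\nabla f_i(w)-\nabla f(w)\|^2\le\sigma^2$.*

**Assumption 3.** *The loss $f$ is $\mu$-strongly convex with minimizer $w^*$, and $\kappa=L/\mu>1$.*

Thus $\sigma$ covers both sampling noise and data heterogeneity. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $d,p,N,\mu,L$, but not on $\eta,m,\sigma$ or $w_0$.

We call a BER *safe* if, for every problem satisfying Assumptions 1–3, all sufficiently small $\eta$, and all $w_0$ and $m$,

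$$\mathbb E\|w_m-w^*\|^2\le C\exp(-c\tau\eta m)\|w_0-w^*\|^2+C\nu^2.\tag{5}$$

Here $\nu=\sigma$ on the uplink and $\nu=\sigma+\operatorname{range}(w^*)$ on the downlink.

We call a BER *fatal* if there is such a problem, with identical clients and exact gradients, on which $\mathbb E\|w_m-w^*\|^2$ grows exponentially for all sufficiently small $\eta$ and all $w_0$ in a nonempty open set. The *critical BER*, $p_{\rm up}$ or $p_{\rm down}$, is the infimum of the BERs that are not safe, or $1/2$ if all are safe. Put

$$\rho=\frac{\kappa-1}{\kappa+1},\qquad \theta=\frac{d}{2\sqrt{d-1}},\qquad p^*=\frac1{1+\rho\theta}.$$

**Theorem 1 (Uplink).** *For all $n,\tau,N\ge1$, every uplink BER $p<p^*$ is safe. Every uplink BER $p>p^*$ is fatal, already on a quadratic loss.*

**Theorem 2 (Downlink).** *The following hold for all $n,\tau\ge1$.*

*(a) If $f$ is restricted to quadratics, every $p<p^*$ is safe and every $p>p^*$ is fatal.*

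*(b) For general $f$, the BER $p$ is safe if*

$$1-p\sqrt{2d}>\rho\sqrt{(1+p\sqrt{2d})^2+\omega},\qquad \omega:=\frac{2dp(2^N+1)}{3(2^N-1)}+\frac{d}{2(2^N-1)^2}.\tag{6}$$

*(c) Fix $\kappa$, let $d\to\infty$ with $4^N/d\to\infty$, and put*

$$\lambda_0=\frac{6\kappa}{(\kappa-1)^2},\qquad \lambda_1=\lambda_0+\min\{\lambda_0,\,3/5\}.$$

*For each $\lambda<\lambda_0$ and all large $d$, every $p\le\lambda/d$ is safe and every $p\ge\lambda_1/d$ is fatal.*

**Theorem 3 (Non-convex uplink).** *Let Assumptions 1 and 2 hold, and let $f\ge f^*$. If $a:=1-p(1+\theta)>0$, then for all sufficiently small $\eta$,*

$$\frac1K\sum_{m=0}^{K-1}\mathbb E\|\nabla f(w_m)\|^2\le\frac{4(f(w_0)-f^*)}{aK\tau\eta}+\frac{8p^2d\sigma^2}{a^2}+C\tau\eta\sigma^2.\tag{7}$$

*If $a<0$, the left-hand side can grow exponentially in $K$, even with $\sigma=0$.*

**Theorem 4 (Uploading weights).** *Replace the aggregation in (2) by $w_{m+1}=\frac1n\sum_i(w^i_{m,\tau})'$, and suppose $\rho\theta>1$. There is a quadratic problem with condition number $\kappa$ and $\sigma=0$ with the following property. For every $p>0$, every sufficiently small $\eta$, and all $n\ge n_0(p,\eta)$, the mean squared error grows exponentially from a nonempty open set of initial models.*

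*Proof.* The four theorems are proved in the Appendix.

**Remark 1 (More clients do not raise the uplink threshold).** Averaging reduces the variance of uplink errors, whereas $p^*$ is set by their mean. In particular, the uplink bound of [3, Theorem 1] needs its unbiasedness premise. For $\tau=1$ and $\sigma=0$, its BER term is at most $2Ldp\eta/(3n)$ times its left-hand side. It would therefore imply convergence at every BER for small $\eta$, which Theorem 1 rules out for the min–max format.

**Remark 2 (A square law between the links).** In the regime of Theorem 2(c), $dp_{\rm up}^2\to4/\rho^2$. Hence

$$\Big(\frac32-o(1)\Big)\frac{\kappa}{(\kappa+1)^2}\;\le\;\frac{p_{\rm down}}{p_{\rm up}^2}\;\le\;\big(3+o(1)\big)\frac{\kappa}{(\kappa+1)^2}.$$

This gap exists even with one client. By Theorem 2(a), it disappears on quadratic losses, however different the ranges of weights and updates may be.

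**Remark 3 (Convergence without descent).** By Lemma 1 below, the worst relative bias $\|T(g)-g\|/\|g\|$ is $2p\theta$. Conditions requiring a relative error below one, as in [8], [9], therefore reach only $p<1/(2\theta)$. Theorem 1 also covers $1/(1+\theta)<p<p^*$, where the mean received update can point uphill.

## IV. Examples and Discussions

### A. Numerical Values

The table evaluates the formulas at $d=266{,}610$, the size of the LeNet-300-100 model used in [3]. The last two columns are the asymptotic expressions of Theorem 2(c).

| $\kappa$ | Uplink $p^*$ | Downlink $\lambda_0/d$ | Downlink $\lambda_1/d$ |
|---|---|---|---|
| 2 | $1.1\times10^{-2}$ | $4.5\times10^{-5}$ | $4.7\times10^{-5}$ |
| 10 | $4.7\times10^{-3}$ | $2.8\times10^{-6}$ | $5.0\times10^{-6}$ |
| 100 | $3.9\times10^{-3}$ | $2.3\times10^{-7}$ | $4.6\times10^{-7}$ |

### B. Scope of the Results

The thresholds are worst-case limits at small learning rates, and the admissible learning rate may depend on $d$. A particular task can tolerate more, as the experiments in [3] do.

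They also depend on the transmission format. For example, quantizing on $[-\|x\|_\infty,\|x\|_\infty]$ changes (4) to $(1-2p)x$. Lemma 3 below then makes every uplink BER under $1/2$ safe. The downlink construction of Lemma 5 does not rely on the bias.

## V. Conclusion

We located the BER at which min–max quantized FL loses stability. The uplink threshold has a closed form of order $d^{-1/2}$. The downlink shares it on quadratic losses and falls to order $1/d$ on general losses. The exact downlink constant between $\lambda_0$ and $\lambda_1$ remains open.

## Appendix

### A. Proof of Theorems 1–4

Write $\mathbb E_m$ for expectation given the history before round $m$, and set

$$\gamma=\tau\eta,\quad q=1-2p,\quad u=\frac{\mathbf 1}{\sqrt d},\quad \ell=\frac{L+\mu}2,\quad \delta=\frac{L-\mu}2,$$

$$b=\frac{p(d-2)}{\sqrt{d-1}}=2p\sqrt{\theta^2-1}.$$

We use $\operatorname{range}(x)\le\sqrt2\|x\|$ and $|\operatorname{mid}(x)-\operatorname{mid}(y)|\le\|x-y\|$. The map $T$ is Lipschitz and commutes with multiplication by real scalars. All entries of $x'$ lie between the extreme entries of $x$.

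Define

$$Q(w,g)=2\ell\langle w,g\rangle-\mu L\|w\|^2-\|g\|^2=\delta^2\|w\|^2-\|g-\ell w\|^2.$$

Every $L$-smooth, $\mu$-strongly convex $f$ satisfies [11, Theorem 2.1.12]

$$Q\big(x-y,\nabla f(x)-\nabla f(y)\big)\ge0.\tag{8}$$

The five lemmas below are proved in Appendix B.

**Lemma 1.** *Let $R=\operatorname{range}(x)$. Then (4) holds, $\|T(x)-x\|\le p\sqrt dR$, and $\mathbb E\|x'-T(x)\|^2\le\omega R^2/2$. For $z\perp u$ and real $s$,*

$$T(z+su)=qz+(s+\phi(z))u,\qquad |\phi(z)|\le b\|z\|.\tag{9}$$

*On the plane $\Pi=\operatorname{span}(e_1,\mathbf 1)$, the map $T$ is linear. In the orthonormal basis $(u_\perp,u)$, with $u_\perp=(de_1-\mathbf 1)/\sqrt{d(d-1)}$, its matrix is*

$$M=\begin{pmatrix}q&0\\ b&1\end{pmatrix}.$$

*The symmetric part of $M$ has eigenvalues $1-p\pm p\theta$. Moreover, $\langle g,T(g)\rangle\ge(1-p-p\theta)\|g\|^2$ for all $g\in\mathbb R^d$.*

**Lemma 2.** *Let Assumptions 1 and 2 hold and $L\gamma\le1/2$. A client starting from $x$ produces the update $-\gamma(\nabla f(x)+\epsilon_i)$, where, with $D=2L\gamma(\|\nabla f(x)\|+\sigma)$,*

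$$(\mathbb E\|\epsilon_i\|^2)^{1/2}\le\sigma+D,\qquad \|\mathbb E\epsilon_i-\nabla f_i(x)+\nabla f(x)\|\le D.$$

Under Assumption 3, put $y_m=w_m-w^*$. On the uplink, $\|(\Delta w)'\|\le\sqrt d\|\Delta w\|$. On the downlink, $\|w_m'-w^*\|\le C(\|y_m\|+\nu)$. Lemmas 1 and 2 therefore give

$$\begin{aligned}\|\mathbb E_m(y_{m+1}-y_m)-\gamma F(y_m)\|&\le C\gamma(\gamma\|y_m\|+\nu),\\ \mathbb E_m\|y_{m+1}-y_m\|^2&\le C\gamma^2(\|y_m\|^2+\nu^2).\end{aligned}\tag{10}$$

Here $F(y)=-T(\nabla f(w^*+y))$ on the uplink, and $F(y)=-\mathbb E\nabla f((w^*+y)')$ on the downlink.

**Lemma 3.** *Suppose (10) holds for a Lipschitz $F$ with $F(0)=0$. If $\dot y=F(y)$ is globally exponentially stable, then (5) holds for all small $\gamma$.*

This is a version of the ODE method of stochastic approximation [12]. The next two lemmas contain the main work.

**Lemma 4.** *Under Assumptions 1 and 3, if $p<p^*$, then $\dot w=-T(\nabla f(w))$ is globally exponentially stable at $w^*$.*

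**Lemma 5.** *In the regime of Theorem 2(c), let $d$ be large and $\lambda_1/d\le p\le p^*$. There are a unit vector $v$ and an $L$-smooth, $\mu$-strongly convex $f$, minimized at $0$, such that*

$$-\langle v,\mathbb E\nabla f(w')\rangle\ge c\|w\|\qquad\text{for all }w.$$

**1) Proof of Theorem 1.** Safety follows from Lemmas 3 and 4.

Let $p>p^*$. Define a symmetric matrix $H$ as follows. On $\Pi$, it has the eigenvectors of the symmetric part of $M$, with eigenvalue $L$ paired with $1-p-p\theta$ and $\mu$ paired with $1-p+p\theta$. On $\Pi^\perp$, it equals $LI$. Give every client $f(w)=\frac12w^\top Hw$ with exact gradients, so that $\nu=0$.

Let $H_\Pi$ be the restriction of $H$ to $\Pi$, and put $A=-MH_\Pi$. Then

$$\operatorname{tr}A=2\ell\,(p\rho\theta-1+p)>0,\qquad \det A=q\mu L>0.$$

Both eigenvalues of $A$ have positive real part. Hence there is $P\succ0$ with $A^\top P+PA=2I$.

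Write $w=x+z$ with $x\in\Pi$ and $z\perp\Pi$. Since $\mathbf 1\in\Pi$ and $\operatorname{mid}$ is Lipschitz,

$$F(w)=Ax+\psi-qLz,\qquad \psi\in\Pi,\quad \|\psi\|\le C\|z\|.\tag{11}$$

For a large constant $B$, the quadratic form $U(w)=x^\top Px-B\|z\|^2$ satisfies

$$\langle\nabla U(w),F(w)\rangle\ge2\|x\|^2-C\|x\|\|z\|+2BqL\|z\|^2\ge\|w\|^2.$$

By (10), $\mathbb E_mU(w_{m+1})\ge U(w_m)+(\gamma-C\gamma^2)\|w_m\|^2$. Since $|U(w)|\le C\|w\|^2$, for small $\gamma$ we obtain

$$\mathbb E_mU(w_{m+1})\ge(1+c\gamma)U(w_m).\tag{12}$$

Thus $\mathbb E\|w_m\|^2\ge c(1+c\gamma)^mU(w_0)$. This grows exponentially on the nonempty open set $\{U>0\}$. ∎

**2) Proof of Theorem 2.**

*(a)* Let $f$ have constant Hessian $H$. Then $F(y)=-H(T(w^*+y)-w^*)$, and

$$T(w^*+y)-w^*-T(y)=2p\big[(\operatorname{mid}(w^*+y)-\operatorname{mid}(y))\mathbf 1-w^*\big].$$

The difference of midpoints lies between the extreme entries of $w^*$, so this vector has norm at most $C\nu$. Hence (10) also holds with $F(y)=-HT(y)$.

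The substitution $y=H\tilde y$ turns $\dot y=-HT(y)$ into $\dot{\tilde y}=-T(H\tilde y)$. Lemmas 3 and 4 give safety for $p<p^*$. For $p>p^*$, use the loss from Theorem 1. Now (11) holds with $A=-H_\Pi M$, which has the same trace and determinant as before, so the same argument gives (12).

*(b)* Let $w=w^*+y$ and $R=\operatorname{range}(w)$. By (8), $\|\nabla f(w')-\ell(w'-w^*)\|\le\delta\|w'-w^*\|$. Lemma 1 gives

$$-\langle y,F(y)\rangle\ge\ell\|y\|\Big[\|y\|-p\sqrt dR-\rho\sqrt{(\|y\|+p\sqrt dR)^2+\omega R^2/2}\Big].$$

The bracket is decreasing and Lipschitz in $R$, and $R\le\sqrt2\|y\|+\nu$. Under (6), the right-hand side is therefore at least $c\|y\|^2-C\nu\|y\|$. By (10) and Young's inequality, for small $\gamma$,

$$\mathbb E_m\|y_{m+1}\|^2\le(1-c\gamma)\|y_m\|^2+C\gamma\nu^2.$$

Iterating gives (5).

*(c)* Uniformly over $p\le\lambda/d$, we have $p\sqrt{2d}\to0$ and $\omega\le2\lambda/3+o(1)$. Since $1+2\lambda_0/3=\rho^{-2}$, condition (6) holds for large $d$.

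Every $p>p^*$ is fatal by (a). For $\lambda_1/d\le p\le p^*$, give every client the loss from Lemma 5 with exact gradients, and put $U(w)=\langle v,w\rangle$. By (10),

$$\mathbb E_mU(w_{m+1})\ge U(w_m)+(c\gamma-C\gamma^2)\|w_m\|.$$

Thus (12) holds for small $\gamma$. On the half-space $U(w_0)>0$, it follows that $\mathbb E\|w_m\|^2\ge(\mathbb EU(w_m))^2$ grows exponentially. ∎

In these constructions, growth also occurs along typical runs. Fix $t_0$ and $w_0$ with $U(w_0)>0$. Since $\|w_{m+1}-w_m\|\le C\gamma\|w_m\|$ surely, the submartingale $(1+c\gamma)^{-m}U(w_m)$ has increments $O(\gamma)$ for $m\le t_0/\gamma$. Kolmogorov's inequality for its martingale part shows that, with probability $1-O(\gamma)$, we have $U(w_m)\ge\frac12(1+c\gamma)^mU(w_0)$ for all such $m$.

**3) Proof of Theorem 3.** We combine Lemma 1 with the usual descent argument for biased gradients [8]. Put $g=\nabla f(w_m)$. By (4),

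$$\|T(g+\epsilon_i)-T(g)-q\epsilon_i\|\le2p\sqrt d\|\epsilon_i\|.$$

Lemma 2 gives $\|\frac1n\sum_i\mathbb E_m\epsilon_i\|\le D$. The mean step is therefore within $\gamma(2p\sqrt d\sigma+CD)$ of $-\gamma T(g)$. By smoothness and Lemma 1, for small $\gamma$,

$$\begin{aligned}\mathbb E_mf(w_{m+1})-f(w_m)&\le-\gamma a\|g\|^2+2\gamma p\sqrt d\sigma\|g\|+C\gamma^2(\|g\|^2+\sigma^2)\\&\le-\frac{\gamma a}4\|g\|^2+\frac{2\gamma p^2d\sigma^2}a+C\gamma^2\sigma^2.\end{aligned}$$

Summing over $m$ gives (7). If $a<0$, then $p>p^*$ for large enough $\kappa$, and Theorem 1 applies. ∎

**4) Proof of Theorem 4.** The vector $k=\sqrt{\theta^2-1}\,u_\perp+u$ has norm $\theta$. It satisfies $k^\top M=k^\top$ and $k^\top u=1$, while $Mu=u$. Let $J$ be the reflection of $\Pi$ that exchanges $u$ and $k/\theta$. Take $f(w)=\frac12w^\top Hw$, with $H_\Pi=\ell I-\delta J$ and $H=LI$ on $\Pi^\perp$. Then $k^\top H_\Pi u=\ell-\delta\theta<0$.

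For $p>0$, the eigenvalues $1$ and $q$ of $M$ are simple. For small $\gamma$, first-order perturbation shows that $M(I-\eta H_\Pi)^\tau$ has real eigenvalues

$$\Lambda_1=1+\gamma(\delta\theta-\ell)+O(\gamma^2)>1,\qquad \Lambda_2=q+O(\gamma)\in(0,1).$$

Fix such an $\eta$, and let constants depend on it. Use the corresponding eigencoordinates $x_1,x_2$ on $\Pi$, and let $z$ be the component in $\Pi^\perp$. The conditional mean of the next model has coordinates

$$\big(\Lambda_1x_1+O(\|z\|),\ \Lambda_2x_2+O(\|z\|),\ q(1-\eta L)^\tau z\big).$$

For large $B$, this map increases $U=x_1^2-x_2^2-B\|z\|^2$ by at least $c\|w\|^2$. The centered error is an average of $n$ independent terms, so it changes $\mathbb E_mU(w_{m+1})$ by at most $C\|w_m\|^2/n$. For large $n$, (12) follows. ∎

### B. Proof of Lemmas

**1) Proof of Lemma 1.** Bit $k$ has weight $Ra_k$, where

$$a_k=\frac{2^{N-k}}{2^N-1},\qquad \sum_{k=1}^N a_k=1,\qquad \sum_{k=1}^N a_k^2=\frac{2^N+1}{3(2^N-1)}.$$

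A bit of value $\beta$ is received with mean $q\beta+p$. Summing over the bits and averaging over the rounding gives (4). Each entry has bias at most $pR$. Its variance is at most $pR^2\sum_ka_k^2$ from flips, plus $R^2/(4(2^N-1)^2)$ from rounding. This proves the two error bounds.

The identity in (9) holds with $\phi(z)=2p\sqrt d\operatorname{mid}(z)$. Let $z\perp u$ have largest entry $h$. Its other entries sum to $-h$, so $\min_jz_j\le-h/(d-1)$ and $\|z\|^2\ge h^2d/(d-1)$. Hence

$$\operatorname{mid}(z)\le\frac{d-2}{2\sqrt{d(d-1)}}\|z\|,$$

with equality at $z=u_\perp$. Applying this to $\pm z$ proves (9), and the equality case gives $M$.

The symmetric part of $M$ has eigenvalues $1-p\pm\sqrt{p^2+b^2/4}=1-p\pm p\theta$. Finally, for $g=z+su$,

$$\langle g,T(g)\rangle\ge q\|z\|^2-b\|z\||s|+s^2\ge(1-p-p\theta)\|g\|^2.\qquad∎$$

**2) Proof of Lemma 2.** Write $|X|_2=(\mathbb E\|X\|^2)^{1/2}$, and let $G=\max_{t\le\tau}|w^i_{m,t}-x|_2$. By (1), $G\le\gamma(\|\nabla f(x)\|+\sigma+LG)$, so $LG\le D$. The error $\epsilon_i$ is the average over $t<\tau$ of $\tilde\nabla f_i(w^i_{m,t})-\nabla f(x)$. By Assumptions 1 and 2, each term satisfies both claimed bounds, and so does their average. ∎

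**3) Proof of Lemma 3.** Choose $t_0$ such that every solution satisfies $\|y(t)\|\le\|y(0)\|/4$ for $t\ge t_0$. Put $m_0=\lceil t_0/\gamma\rceil$. By (10), $|y_{m+1}|_2\le(1+C\gamma)|y_m|_2+C\gamma\nu$. Hence $|y_m|_2\le C(|y_0|_2+\nu)$ for $m\le m_0$.

The centered increments are orthogonal martingale differences. Their partial sums up to $m_0$ therefore have $|\cdot|_2$-norm at most $C\sqrt\gamma(|y_0|_2+\nu)$. The solution with $y(0)=y_0$ satisfies Euler's recursion with error $O(\gamma^2\|y_0\|)$ per step. Consequently, $E_m=|y_m-y(m\gamma)|_2$ obeys

$$E_m\le C\gamma\sum_{j<m}E_j+C(\sqrt\gamma|y_0|_2+\nu),\qquad m\le m_0.$$

Gronwall's inequality gives $|y_{m_0}|_2\le\frac12|y_0|_2+C\nu$ for small $\gamma$. Repeating this over blocks of $m_0$ rounds proves (5). ∎

**4) Proof of Lemma 4.** We construct a Lyapunov function from the loss and a quadratic form in the model and its gradient. Imposing a slope constraint on time derivatives is a classical device of absolute stability theory [13]. Related quadratic constraints are used for optimization algorithms in [9], [14].

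Translate so that $w^*=0$ and $f(0)=0$. Rescale $f$ and time so that $\mu L=1$, which gives $\ell^2=1+\delta^2$. Write

$$w=x+ru,\qquad g=\nabla f(w)=z+su,\qquad x,z\perp u.$$

By (9), the flow satisfies

$$\dot x=-qz,\qquad |\dot r+s|\le b\|z\|.\tag{13}$$

Inequality (8) gives $Q(w,g)\ge0$. The gradient is locally Lipschitz in time, so difference quotients in (8) also give $Q(\dot w,\dot g)\ge0$ almost everywhere. Define

$$V=4\delta^2f(w)+2\langle w,g\rangle+\frac\ell q\|x\|^2+\ell q\|z\|^2-\ell(r^2+s^2).$$

*Step 1: $V$ is nonnegative.* The function $f-\frac\mu2\|\cdot\|^2$ is convex and $2\delta$-smooth, with minimum value $0$. A gradient step of size $1/(2\delta)$ on it shows that

$$f(w)\ge\frac\mu2\|w\|^2+\frac{\|g-\mu w\|^2}{4\delta}.$$

Use $\mu^2+2\mu\delta=1$ and $1-\mu\delta=\mu\ell$, followed by $Q(w,g)\ge0$:

$$\begin{aligned}4\delta^2f+2\langle w,g\rangle&\ge\delta(\|w\|^2+\|g\|^2)+2\mu\ell\langle w,g\rangle\\&\ge(\delta+\mu)(\|w\|^2+\|g\|^2).\end{aligned}$$

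Since $\delta+\mu=\ell$, this gives $V\ge0$. Smoothness gives $V\le C\|w\|^2$.

*Step 2: $V$ decreases.* Expand $\dot V+Q(w,g)+Q(\dot w,\dot g)$, using $\dot f=-q\|z\|^2+s\dot r$. The terms in $x,z$ are

$$\begin{aligned}&-(4\delta^2+2)q\|z\|^2+2\langle x,\dot z\rangle-2\ell\langle x,z\rangle+2\ell q\langle z,\dot z\rangle+Q(x,z)+Q(-qz,\dot z)\\&\qquad=-\big((1+q)^2+4\delta^2q\big)\|z\|^2-\|x-\dot z\|^2.\end{aligned}$$

The terms in $r,s$ are

$$\begin{aligned}&(4\delta^2+2)s\dot r+2r\dot s-2\ell(r\dot r+s\dot s)+Q(r,s)+Q(\dot r,\dot s)\\&\qquad=\delta^2(\dot r+s)^2-(r-\ell s-\dot s+\ell\dot r)^2.\end{aligned}$$

By (13), $\dot V\le-\Gamma\|z\|^2$ almost everywhere, where

$$\Gamma=(1+q)^2+4\delta^2q-\delta^2b^2=4\ell^2\big[(1-p)^2-(p\rho\theta)^2\big].$$

This is positive exactly when $p<p^*$.

*Step 3: exponential decay.* By (13),

$$\dot f\le-s^2+b|s|\|z\|\le-\tfrac12\|g\|^2+\tfrac12(1+b^2)\|z\|^2.$$

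Hence $W=f+(1+b^2)V/(2\Gamma)$ satisfies $\dot W\le-\frac12\|g\|^2\le-\frac{\mu^2}2\|w\|^2$. Since $\frac\mu2\|w\|^2\le W\le C\|w\|^2$, the flow is globally exponentially stable. ∎

**5) Proof of Lemma 5.**

*Step 1: the loss.* Put $v=(e_1-e_2)/\sqrt2$, $s(x)=\langle v,x\rangle$ and $r(x)=\|x-s(x)v\|$. For $0<\alpha<\pi/2$, define

$$\mathcal K=\{x:r(x)\cos\alpha\le s(x)\sin\alpha\},\qquad f(x)=\frac\mu2\|x\|^2+\frac{L-\mu}2\operatorname{dist}(x,\mathcal K)^2.$$

The set $\mathcal K$ is a closed convex cone. Half the squared distance to it is convex and 1-smooth, with gradient $x-\operatorname{proj}_{\mathcal K}x$. Thus $f$ is $L$-smooth, $\mu$-strongly convex and minimized at $0$. We claim that

$$-\langle v,\nabla f(x)\rangle\ge\Phi(s,r):=-\mu s+(L-\mu)\sin\alpha\,(r\cos\alpha-s\sin\alpha)_+.\tag{14}$$

Equality holds in $\mathcal K$ and wherever the projection is a nonzero boundary point. At all other points, the projection is $0$ and $s\cos\alpha+r\sin\alpha\le0$. There $-s\ge\sin\alpha\,(r\cos\alpha-s\sin\alpha)\ge0$, which gives (14).

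The function $\Phi$ is positively homogeneous, decreasing in $s$, nondecreasing in $r$, and $L$-Lipschitz in each argument.

*Step 2: a drift bound for every model.* Let $R=\operatorname{range}(w)$ and condition on the rounded vector $\hat w$, whose range is also $R$. Then

$$w'=\hat w+R\xi,\qquad \xi_j=\sum_k\pm a_kB_{jk},$$

where the signs are fixed and the $B_{jk}$ are independent Bernoulli($p$) variables. The entries $\xi_j$ are independent, with absolute mean and variance at most $p$. Every fixed unit vector $h$ therefore satisfies

$$\mathbb E|\langle h,\xi\rangle|\le\chi:=\sqrt{p+dp^2}.$$

Let $Y_d=2\sum_{j,k}a_k^2B_{jk}$. Bounding the cross terms gives $\mathbb E\big|\|\xi\|^2-Y_d/2\big|\le dp^2$. Hence $\mathbb E\big|\|\xi\|-\sqrt{Y_d/2}\big|\le\chi$.

Choose a unit vector $h\perp v$ with $\hat w\in\operatorname{span}(v,h)$. Then

$$s(w')\le R\big(1/\sqrt2+|\langle v,\xi\rangle|\big),\qquad r(w')\ge R\big(\|\xi\|-|\langle v,\xi\rangle|-|\langle h,\xi\rangle|\big).$$

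The second inequality follows by projecting orthogonally to $v$ and $h$. Substituting in (14), we obtain

$$-\langle v,\mathbb E\nabla f(w')\rangle\ge R\Big[\tfrac1{\sqrt2}\mathbb E\Phi(1,\sqrt{Y_d})-4L\chi\Big].\tag{15}$$

The bracket does not depend on $w$.

*Step 3: choosing the angle.* We show that, for large $d$ and every $p\in[\lambda_1/d,p^*]$, some $\alpha$ makes the bracket positive. Otherwise there is a sequence of failures with $d\to\infty$ and $dp\to\lambda\in[\lambda_1,\infty]$. Along it, $p\le p^*\to0$ and $N\to\infty$.

Suppose $\lambda=\infty$. Chebyshev's inequality gives $Y_d/(dp)\to2/3$ in probability. Also $\chi=o(\sqrt{dp})$ and $\Phi(1,\cdot)\ge-\mu$. Hence $\alpha=\pi/4$ eventually makes the bracket positive, a contradiction.

Suppose $\lambda<\infty$. Then $\chi\to0$. The flip counts at the different bit positions converge to independent Poisson($\lambda$) variables $P_k$. Positions beyond $k_0$ contribute $O(4^{-k_0})$ to $\mathbb EY_d$. Thus $Y_d$ converges in law to

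$$Y=2\sum_{k\ge1}4^{-k}P_k.$$

By Fatou's lemma, it suffices to find $\alpha$ with $\mathbb E\Phi(1,\sqrt Y)>0$.

Put $\varepsilon=1/(\kappa-1)$, so that $\lambda_0=6\varepsilon(1+\varepsilon)$. For an event $E$, let $\beta=\Pr(E)$ and $G=\mathbb E[\sqrt Y\,1_E]$. Then

$$\frac{\mathbb E\Phi(1,\sqrt Y)}{L-\mu}\ge\sin\alpha\,(G\cos\alpha-\beta\sin\alpha)-\varepsilon.$$

The maximum of the right-hand side over $\alpha$ is $\frac12(\sqrt{G^2+\beta^2}-\beta)-\varepsilon$. It is positive if

$$G^2>4\varepsilon(\varepsilon+\beta).\tag{16}$$

We verify (16) using Hölder's inequality in the form $(\mathbb E\sqrt Z)^2\ge(\mathbb EZ)^3/\mathbb EZ^2$ for $Z\ge0$. Since $\lambda\ge\lambda_1$, one of two cases applies.

- *Case $\lambda\ge\lambda_0+3/5$.* Take $E$ to be the whole space. Since $\mathbb EY=2\lambda/3$ and $\operatorname{Var}Y=4\lambda/15$,
$$G^2\ge\frac23\cdot\frac{\lambda^2}{\lambda+3/5}>\frac23\Big(\lambda-\frac35\Big)\ge4\varepsilon(\varepsilon+1).$$

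- *Case $\lambda\ge2\lambda_0$.* Take $E=\{P_1\ge1\}$ and put $\zeta=\lambda/(1+\lambda)$. With $Z=P_1/2\le Y1_E$, we get $G^2\ge\lambda\zeta/2\ge6\varepsilon(1+\varepsilon)\zeta$. Next,
$$(1+\lambda)\beta=\lambda+\int_0^\lambda te^{-t}\,dt\le(1+1/e)\lambda,\qquad \varepsilon=\zeta\Big(\varepsilon+\frac\varepsilon\lambda\Big)\le\zeta\Big(\varepsilon+\frac1{12}\Big).$$
Since $1+1/e+1/12<3/2$, it follows that $4\varepsilon(\varepsilon+\beta)<4\varepsilon\zeta(\varepsilon+3/2)\le G^2$.

In both cases (16) holds, which is the required contradiction. The drift in (15) is therefore at least $cR$.

*Step 4: from the range to the norm.* Fix $d$, $p$ and $\alpha$, and let $\bar w$ be the projection of $w$ on $u$. Both $w$ and $w'$ lie within $\sqrt dR$ of $\bar w$, and $s(\bar w)=0$. By (14) and smoothness,

$$-\langle v,\mathbb E\nabla f(w')\rangle\ge\Phi(0,\|\bar w\|)-L\sqrt dR\ge c\|w\|-CR.$$

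A convex combination of this bound and the bound $cR$ eliminates $R$ and proves the lemma. ∎
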